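# Pair Complexity for Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Optimal transport compares two distributions through the cheapest way of moving one onto the other. Since Cuturi (2013), it is usually computed with a convex penalty $\Phi$ added to the cost. Besides the classical entropy, the Tsallis and quadratic penalties of Muzellec et al. (2017) and Blondel et al. (2018) are of interest because they can produce sparse plans.

Regularization also helps statistically. Genevay, Chizat, et al. (2019) showed that $\mathcal O(\delta^{-2})$ samples determine the entropic cost to accuracy $\delta$, and Ambrosio et al. (n.d.) adapted their argument to other smooth regularizers. After further work by Bayraktar et al. (2022) and González-Sanz, Eckstein and Nutz (2025), González-Sanz, Nutz and Stromme (2026) obtained this rate for general $\Phi$ and bounded costs.

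The problem sees its samples only through the costs of *pairs*, and $\delta^{-2}$ points form $\delta^{-4}$ pairs. In their Lemma 5.2, Ambrosio et al. write the empirical dual as an average over just the $n$ pairs $(X_i,Y_i)$. These particular pairs do not suffice, but the formula raises a question: for a given $\Phi$, how many pairs are needed, and which ones?

Earlier methods that read fewer entries include low-rank approximation (Altschuler et al. 2019), sparsification (Li et al. 2023) and compression (Wang et al. 2023). They concern the classical entropy and rely on smoothness or spectral assumptions. For Tsallis regularization with a bounded cost, we know of no bound better than $\delta^{-4}$. We show that the number of pairs, unlike the number of points, has an exponent that depends on $\Phi$.

- For every Tsallis entropy with $q>1$, $\Theta(\delta^{-2})$ pairs are necessary and sufficient. The running time is of the same order, with a dimension-free constant that is polynomial in $1/\varepsilon$ (Theorem 5.4).
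- For the same regularizers and small $\varepsilon$, every estimator built from disjoint minibatches needs $\Omega(\delta^{-4})$ pairs, however the batches are sized and combined (Theorem 7.2).
- Over all $\Phi$ that are strongly convex on bounded intervals, the supremum of the exponents is exactly $3$ (Theorems 6.1 and 7.3).

Sections 2 and 3 set up the problem. Section 4 removes the degeneracy of the dual that sparse plans cause. Sections 5 and 6 prove the upper bounds, and Section 7 the lower bounds.

## 2 Regularized Optimal Transport

We follow Di Marino and Gerolin (2020).

**Definition 2.1** (Regularized Optimal Transport)**.** Let $\alpha,\beta$ be probability measures on measurable spaces $X,Y$, and put $\mu=\alpha\otimes\beta$. Let $c\colon X\times Y\to[0,1]$ be measurable and let $\varepsilon\in(0,1]$. Let $\Phi\colon[0,\infty)\to[0,\infty]$ be convex, lower semi-continuous and superlinear. Assume that it is strictly convex and $C^1$ on $(0,\infty)$, with $\Phi(1)=\Phi'(1)=0$. Then
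$$\mathrm{OT}_\varepsilon(\alpha,\beta)=\inf_\rho\int\big(c\rho+\varepsilon\Phi(\rho)\big)\,d\mu,$$
where $\rho$ ranges over the $\mu$-densities of couplings of $\alpha$ and $\beta$.

The conjugate $\Psi(t)=\sup_{z\ge0}(zt-\Phi(z))$ is $C^1$. Its derivative $\psi=\Psi'$ is non-negative and non-decreasing, and $\psi(0)=1$. Wherever $\psi(t)>0$, we have $\Phi'(\psi(t))=t$.

**Example 2.2** (Tsallis entropy)**.** For $q>1$,
$$\Phi(z)=\frac{z^q-1-q(z-1)}{q(q-1)},\qquad \psi(t)=\big(1+(q-1)t\big)_+^{1/(q-1)}.$$
The case $q=2$ is quadratic regularization.

In all proofs we divide the problem by $\varepsilon$. The regularization parameter is then $1$, the cost takes values in $[0,R]$ with $R=1/\varepsilon$, and the value is $V=\mathrm{OT}_\varepsilon/\varepsilon$.

We regard a pair of potentials $w=(u,v)$ as the function $w(z)=(u(x),v(y))$ of $z=(x,y)$. We write $\|w\|_m^m=\int|u|^md\alpha+\int|v|^md\beta$, and $\|\cdot\|=\|\cdot\|_2$ with inner product $\langle\cdot,\cdot\rangle$. Put
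$$s_w=u\oplus v-c,\qquad \rho_w=\psi(s_w),\qquad f_w=u\oplus v-\Psi(s_w),\qquad D(w)=\int f_w\,d\mu .$$
On $W=\{w:|u|,|v|\le R\}$ we have $s_w\in I:=[-3R,2R]$ and $\rho_w\le M:=\psi(2R)$. The gradient of $D$ is
$$\nabla D(w)(z)=\int g_w(z,z')\,d\mu(z'),\qquad g_w(z,z')=\big(1-\rho_w(x,y'),\,1-\rho_w(x',y)\big).$$
Finally, let $B(t,s)=\Psi(t)-\Psi(s)-\psi(s)(t-s)$. The following duality is standard.

**Lemma 2.3.** *The functional $D$ has a maximizer $w^\circ\in W$ among all bounded pairs. It satisfies $\nabla D(w^\circ)=0$ and*
$$V-D(w)=\int B(s_w,s_{w^\circ})\,d\mu. \tag{1}$$

*Proof.* For bounded $v$, the best $u(x)$ solves $\int\psi(u(x)+v-c(x,\cdot))\,d\beta=1$. By monotonicity these roots lie in an interval of length $R$, so after a shift $0\le u\le R$. The best reply $v$ then has $|v|\le R$, because $\psi(0)=1$. Hence the supremum can be taken over $W$, where it is attained by weak compactness and concavity.

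At a maximizer the gradient vanishes, so $\rho_{w^\circ}$ is the density of a coupling. The Fenchel–Young inequality and its equality case give $D(w^\circ)=V$. Expanding $D$ around $w^\circ$ gives (1). □

## 3 From Sample Complexity to Pair Complexity

Let $X_i\sim\alpha$ and $Y_j\sim\beta$ be independent, with empirical measures $\hat\alpha_n,\hat\beta_n$. The closest earlier result is the following.

**Theorem 3.1** (González-Sanz, Nutz and Stromme (2026), Corollary 3.2 and Proposition 3.3)**.** *Let $\alpha,\beta$ be compactly supported in $\mathbb R^d$ and let $\Phi(0)<\infty$. Then*
$$\mathbb E\,|\mathrm{OT}_\varepsilon(\hat\alpha_n,\hat\beta_n)-\mathrm{OT}_\varepsilon(\alpha,\beta)|^2=\mathcal O(1/n).$$
*The constant depends only on $\Phi$ and $\varepsilon$, and is polynomial in $1/\varepsilon$ for the Tsallis entropies.*

This estimator reads $n^2$ costs. If we instead maximize $\frac1n\sum_i f_w(X_i,Y_i)$ and the points are distinct, we obtain $\frac1n\sum_i c(X_i,Y_i)$, which estimates the cost of the independent coupling. We therefore allow arbitrary sets of pairs.

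**Definition 3.2** (Pair complexity)**.** A *design* is a finite set $\Gamma\subset\mathbb N^2$. It is *$\delta$-accurate* if some randomized function of $(c(X_i,Y_j))_{(i,j)\in\Gamma}$ lies within $\delta$ of $\mathrm{OT}_\varepsilon(\alpha,\beta)$ with probability at least $3/4$, for all $X,Y,\alpha,\beta,c$. The *pair complexity* $N_\varepsilon(\delta)$ is the least size of such a design.

A *batch design* is a union of rectangles $I_k\times J_k$ in which the $I_k$ are disjoint and the $J_k$ are disjoint. Restricting to these defines $N^{\mathrm{batch}}_\varepsilon(\delta)$.

Batch designs cover averages over independent minibatches, cf. Fatras et al. (2020), as well as jackknife and multilevel combinations of them.

For running times, drawing a sample or evaluating $c$, $\Psi$ or $\psi$ counts as one operation. Our basic tool is stochastic ascent on the dual, as in Genevay, Cuturi, et al. (2016). We represent the iterates through past samples, in the manner of Mensch and Peyré (2020).

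**Algorithm 3.3** (Stochastic ascent)**.** Draw independent $Z_t\sim\mu$, set $w_1=0$ and iterate
$$w_{t+1}=\Pi(w_t+\eta_t\xi_t),\qquad \xi_t=g_{w_t}(\cdot,Z_t),$$
where $\Pi$ clips both coordinates to $[-R,R]$.

Only the points $Z_t$ and the values $w_t(Z_t)$ are stored. Replaying the recursion evaluates $w_1,\dots,w_T$ at a new point in time $\mathcal O(T)$, so $T$ steps take time $\mathcal O(T^2)$. The indices of the pairs that are read do not depend on the data. For every $w\in W$,
$$\|w_{t+1}-w\|^2\le\|w_t-w\|^2+2\eta_t\langle\xi_t,w_t-w\rangle+\eta_t^2\|\xi_t\|^2. \tag{2}$$

**Lemma 3.4.** *For $\eta_t=T^{-1/2}$, the mean $\bar w$ of $w_1,\dots,w_T$ satisfies $\mathbb E[V-D(\bar w)]\le(R^2+M^2)T^{-1/2}$. Moreover, $N^{\mathrm{batch}}_\varepsilon(\delta)=\mathcal O(\delta^{-4})$.*

*Proof.* Sum (2) with $w=w^\circ$, take expectations and use concavity. Averaging $f_{\bar w}$ over $T$ fresh points then estimates $V$ with expected error $\mathcal O(T^{-1/2})$. All pairs that are used lie in one $2T\times2T$ rectangle. □

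## 4 Curvature at the Maximizers

For the classical entropy, $D$ is strongly concave on $W$ up to the shift $(u+a,v-a)$, and the difficulty treated in this section does not arise. A sparse plan, however, may split into blocks whose potentials can be shifted separately. The blocks may also be joined by arbitrarily weak links. We show that finitely many computable functionals control all such directions.

**Definition 4.1.** We call $\Phi$ *regular* if $\Phi'$ is locally Lipschitz on $(0,\infty)$ and $\psi$ is locally $\kappa$-Hölder for some $\kappa\in(0,1]$.

Throughout Sections 4 and 5, $\Phi$ is regular. Let $\Lambda\ge2$ bound $R$, $M$, the Hölder constant of $\psi$ on $I$, and the Lipschitz constant of $\Phi'$ on $[1/8,M]$. The letter $C$ denotes varying positive constants bounded by a power of $\Lambda$ whose exponent depends only on $\kappa$. Every Tsallis entropy is regular, with $\kappa=\min(1,\frac1{q-1})$ and $\Lambda$ polynomial in $1/\varepsilon$.

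Let $\omega\in(0,1/4]$ be a parameter. By Lemma 3.4 and Markov's inequality, $C\omega^{-2}$ steps produce a pilot $w^0\in W$ with $V-D(w^0)\le\omega$ with probability at least $0.99$. Put $\chi=(\psi-\frac14)_+$ and $K=\lceil100M^4\omega^{-2}\rceil$. Draw fresh points $X_1',\dots,X_K'\sim\alpha$ and define
$$\varphi(y)=K^{-1/2}\big(\chi(s_{w^0}(X_i',y))\big)_{i\le K},\qquad Av=\int\varphi v\,d\beta .$$
Then $|\varphi|\le M$. For $w\in W$, the vector $Av$ lies in the cube $\Theta=[-RM/\sqrt K,\,RM/\sqrt K]^K$. With $\lambda=\omega/(2R^2M^2)$, set
$$D_\theta(w)=D(w)-\tfrac\lambda2|Av-\theta|^2,\qquad G(\theta)=\max_W D_\theta,\qquad\theta\in\Theta .$$
Since $D_\theta(w)$ is jointly concave, $G$ is concave. The penalty is at most $\omega$, and it vanishes for $w=w^\circ$, $\theta=Av^\circ$. Hence
$$V-\omega\le G\le V,\qquad\max_\Theta G=V. \tag{3}$$

**Proposition 4.2.** *There is a choice $\omega=1/C$ for which the following holds with probability at least $0.98$. For any $\theta\in\Theta$, let $w^*$ maximize $D_\theta$ on $W$, and put $p=\nabla D_\theta(w^*)$ and $e(w)=G(\theta)-D_\theta(w)$. Then for all $w\in W$, with $h=w-w^*$,*
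$$\|h\|^2+\int|p\cdot h|\,d\mu\le C\,e(w), \tag{4}$$
$$\langle\nabla D_\theta(w),h^3\rangle\le-C^{-1}\|h\|_4^4+C\|h\|^4, \tag{5}$$
*where $h^3$ is taken coordinatewise.*

We prepare the proof with two lemmas.

**Lemma 4.3.** *For $s,t\in I$,*
$$|\psi(t)-\psi(s)|^{1+1/\kappa}\le CB(t,s)\qquad\text{and}\qquad\chi(s)(t-s)^2\le CB(t,s).$$
*The first inequality uses only the Hölder continuity of $\psi$.*

*Proof.* The quantity $B(t,s)$ is the integral of $|\psi(r)-\psi(s)|$ over the interval between $s$ and $t$. Let $d=|\psi(t)-\psi(s)|$. The integrand is at least $d/2$ within distance $(d/2\Lambda)^{1/\kappa}\le|t-s|$ of $t$. This proves the first claim.

If $\chi(s)>0$, then $\psi(r)\ge1/8$ for all $r\in I$ with $|r-s|\le r_0:=(8\Lambda)^{-1/\kappa}$. For these $r$ we have $|\psi(r)-\psi(s)|\ge|r-s|/\Lambda$. Thus $B(t,s)\ge\min(|t-s|,r_0)^2/(2\Lambda)$. The second claim follows from $|t-s|\le5R$ and $\chi\le M$. □

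Let $T_w\colon L^2(\beta)\to L^2(\alpha)$ be the integral operator with kernel $\chi(s_w)$.

**Lemma 4.4.** *With probability at least $0.98$, all $w\in W$ with $V-D(w)\le\omega$ and all $b\in L^2(\beta)$ satisfy*
$$\|T_wb\|^2\le2|Ab|^2+C\omega^\kappa\|b\|^2,$$
*with $C$ independent of $\omega$.*

*Proof.* The kernel of the quadratic form $|Ab|^2-\|T_{w^0}b\|^2$ is a centred average of $K$ conditionally independent terms. Its expected squared norm in $L^2(\beta\otimes\beta)$ is at most $M^4/K$. So with probability at least $0.99$, we have $\|T_{w^0}b\|^2\le|Ab|^2+\omega\|b\|^2$ for all $b$.

If the pilot also succeeds, (1) and Lemma 4.3 place both $\rho_w$ and $\rho_{w^0}$ within $C\omega^{\kappa/(1+\kappa)}$ of $\rho_{w^\circ}$ in $L^2(\mu)$. Hence $\|T_w-T_{w^0}\|^2\le C\omega^\kappa$. □

*Proof of Proposition 4.2.* Write $h=(a,b)$, $p=(p_1,p_2)$ and $\chi^*=\chi(s_{w^*})$. The constraints defining $W$ are pointwise, so optimality gives $p_1a\le0$ and $p_2b\le0$ almost everywhere. Therefore
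$$e(w)=\int B(s_w,s_{w^*})\,d\mu+\frac\lambda2|Ab|^2+\int\big(|p_1a|+|p_2b|\big)\,d\mu. \tag{6}$$
We have $p_1=1-\int\rho_{w^*}d\beta$. Likewise, $p_2$ differs from $1-\int\rho_{w^*}d\alpha$ by at most $2\lambda RM^2\le1/4$. Since $\chi^*\ge\rho_{w^*}-1/4$,
$$\int\chi^*d\beta+|p_1|\ge\tfrac12,\qquad\int\chi^*d\alpha+|p_2|\ge\tfrac12. \tag{7}$$

Until we fix $\omega$, constants do not depend on it. Let $Q=\int\big(\chi^*(a+b)^2+|p_1a|+|p_2b|\big)d\mu$. Then $Q\le Ce(w)$ by (6) and Lemma 4.3. Using (7), $a^2=a(a+b)-ab$ and $|a|,|b|\le2R$, we get
$$\tfrac12\|a\|^2\le\|a\|\big(\sqrt{MQ}+\|T_{w^*}b\|\big)+2RQ,\qquad \tfrac12\|b\|^2\le2Q+2M\|a\|^2+2RQ .$$
Thus $\|h\|^2\le C(Q+\|T_{w^*}b\|^2)$. By (3), $D(w^*)\ge V-\omega$, so Lemma 4.4 gives
$$\|h\|^2\le C\big(Q+|Ab|^2\big)+C\omega^\kappa\|h\|^2 .$$
Fix $\omega$ so that the last coefficient is at most $1/2$. From now on $1/\omega$, $1/\lambda$ and $K$ are at most $C$, and (4) follows from (6).

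For (5), we start from
$$\langle\nabla D_\theta(w),h^3\rangle=\langle p,h^3\rangle-\int(\rho_w-\rho_{w^*})(a^3+b^3)\,d\mu-\lambda\,Ab\cdot A(b^3).$$
The first term is at most $-(2R)^{-1}\int(|p_1|a^4+|p_2|b^4)\,d\mu$. For the second, use $(\psi(t)-\psi(s))(t-s)\ge B(t,s)$, Lemma 4.3 and $a^2-ab+b^2\ge0$ to obtain
$$(\rho_w-\rho_{w^*})(a^3+b^3)\ge C^{-1}\chi^*\,(a^4+b^4+ab^3+a^3b).$$
By (7), the fourth powers together contribute at most $-C^{-1}\|h\|_4^4$. As $a$ and $b$ depend on different variables, the mixed terms contribute at most $C\|h\|\,\|h\|_4^3$. The same bound holds for the penalty term. Young's inequality gives (5). □

## 5 Pair Complexity for Regular Regularization Functions

We condition on the event of Proposition 4.2. We first estimate $G(\theta)$ for fixed $\theta$ and then maximize over $\theta$. Run Algorithm 3.3 with $g_w$ replaced by
$$g^\theta_w(z,z')=g_w(z,z')-\big(0,\ \lambda\varphi(y)\cdot(\varphi(y')v(y')-\theta)\big).$$
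This is bounded by $C$, and its mean over $z'$ is $\nabla D_\theta(w)(z)$. Evaluating $\varphi$ takes time $C$. Let $\bar w_\ell$ be the mean of the $w_t$ with $2^\ell\le t<2^{\ell+1}$.

**Lemma 5.1.** *For suitable step sizes $\eta_t=C/t$,*
$$\mathbb E\|\bar w_\ell-w^*\|_4^4\le C4^{-\ell},\qquad\mathbb E\,e(\bar w_\ell)\le C2^{-\ell}.$$

*Proof.* Put $h_t=w_t-w^*$ and $\mathcal L_t=\|h_t\|_4^4+C_1\|h_t\|^4$. Clipping does not increase the distance to $w^*$ in either coordinate. Expanding the fourth powers gives
$$\mathbb E[\mathcal L_{t+1}\mid w_t]\le\mathcal L_t+4\eta_t\big\langle\nabla D_\theta(w_t),\,h_t^3+C_1\|h_t\|^2h_t\big\rangle+C\big(\eta_t^2\|h_t\|^2+\eta_t^4\big).$$
By concavity and (4), $\langle\nabla D_\theta(w_t),h_t\rangle\le-e(w_t)\le-C^{-1}\|h_t\|^2$. Together with (5), a large enough $C_1$ makes the middle term at most $-2\gamma\eta_t\mathcal L_t$, where $\gamma=1/C$. Moreover, $C\eta_t^2\|h_t\|^2\le\gamma\eta_t\mathcal L_t+C\eta_t^3$. For $\eta_t=3/(\gamma t)$ we obtain
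$$\mathbb E\mathcal L_{t+1}\le(1-3/t)\,\mathbb E\mathcal L_t+Ct^{-3}.$$
Induction from $t=3$ gives $\mathbb E\mathcal L_t\le Ct^{-2}$, and the first claim follows by convexity.

Summing (2) over $2^\ell\le t<2^{\ell+1}$ now gives $\sum_t\eta_t\,\mathbb Ee(w_t)\le C2^{-\ell}$. Since $e$ is convex, this proves the second claim. □

Next we telescope over $\ell$, as in multilevel Monte Carlo (Giles 2008). Asi et al. (2021) applied this idea to stochastic gradient iterates. The plain telescoping sum would lose logarithmic factors here, so we add a control variate.

**Lemma 5.2.** *For $\tau\in(0,1)$, the value $G(\theta)$ can be estimated with expected absolute error at most $\tau$ in time $C\tau^{-2}$. The design does not depend on $\theta$.*

*Proof.* Define
$$F_w(z,z')=\tfrac12\big(f_w(x,y')+f_w(x',y)\big)-\tfrac\lambda2\big(\varphi(y)v(y)-\theta\big)\cdot\big(\varphi(y')v(y')-\theta\big).$$
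Its mean under $\mu\otimes\mu$ is $D_\theta(w)$. As a function of the four numbers $w(z),w(z')$, it has gradient $\frac12(g_w^\theta(z,z'),g_w^\theta(z',z))$, which is $\kappa$-Hölder with constant $C$.

For $\ell\ge1$ put $\Delta=\bar w_\ell-\bar w_{\ell-1}$, $m=\lfloor\ell/2\rfloor$, $r=2^{\ell-m}$ and $\tilde g=g^\theta_{\bar w_m}$. With fresh independent points $Z,Z',Z'_1,\dots,Z'_r$, let
$$\begin{aligned}U_\ell={}&(F_{\bar w_\ell}-F_{\bar w_{\ell-1}})(Z,Z')-\tfrac12\big(\tilde g(Z,Z')\cdot\Delta(Z)+\tilde g(Z',Z)\cdot\Delta(Z')\big)\\&+\frac1r\sum_{i=1}^r\tilde g(Z,Z_i')\cdot\Delta(Z).\end{aligned}$$
Given the iterates, $U_\ell$ has mean $D_\theta(\bar w_\ell)-D_\theta(\bar w_{\ell-1})$. It takes time $C2^\ell$ to compute, since only $\bar w_m$ is needed at the points $Z_i'$.

Let $\zeta=\sum_{i\in\{m,\ell-1,\ell\}}|\bar w_i-w^*|$. By Lemma 5.1, $\mathbb E\zeta(Z)^4\le C4^{-m}$ and $\mathbb E|\Delta(Z)|^4\le C4^{-\ell}$. We split $U_\ell$ into four parts and bound their second moments.

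1. The first line is at most $C(|\Delta(Z)|+|\Delta(Z')|)(\zeta(Z)+\zeta(Z'))^\kappa$ in absolute value. By Cauchy–Schwarz, its second moment is at most $C2^{-\ell-\kappa m}$.
2. Replacing $\tilde g$ by $g^\theta_{w^*}$ in the second line causes an error with the same bound on its second moment.
3. The sum $\frac1r\sum_i(g^\theta_{w^*}(Z,Z_i')-p(Z))\cdot\Delta(Z)$ has conditionally independent centred terms. Its second moment is at most $C2^{-\ell}/r$.
4. What remains is $S=p(Z)\cdot\Delta(Z)$. By (4) and Lemma 5.1, $\mathbb E|S|\le C2^{-\ell}$. Hence $\mathbb ES^2\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}\le C2^{-4\ell/3}$.

Altogether $\mathbb EU_\ell^2\le C2^{-\ell(1+\kappa/3)}$. This also holds for $U_0:=F_{\bar w_0}(Z,Z')$.

For each $\ell\le L=\lceil\log_2(1/\tau)\rceil$, average $\lceil\tau^{-2}2^{-\ell(1+\kappa/6)}\rceil$ conditionally independent copies of $U_\ell$, and add the averages. The result differs from $D_\theta(\bar w_L)$ by at most $C\tau$ in root mean square, and $\mathbb Ee(\bar w_L)\le C\tau$. The iteration takes time $C4^L$, and the averages take time $C\tau^{-2}\sum_\ell2^{-\ell\kappa/6}+C2^L$. Finally, replace $\tau$ by $\tau/C$. □

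It remains to maximize $G$. Convex optimization from noisy values goes back to Nemirovski and Yudin (1983); see also Agarwal et al. (2013). We need a version without logarithmic loss in $\delta$. It uses the spherical gradient estimate of Flaxman et al. (2005).

**Lemma 5.3.** *Let $G$ be continuous and concave on a cube $\Theta\subset\mathbb R^K$, $K\ge2$, with oscillation at most $1$ and maximum $V$. Suppose that a call of accuracy $\tau$ costs $\tau^{-2}$ and returns $G(\theta)$, at a chosen $\theta$, with conditional expected absolute error at most $\tau$. Then for $\delta\in(0,1)$, $V$ can be found within $\delta$ with probability at least $0.9$. The calls are taken from a list of accuracies that is fixed in advance and has total cost $K^{\mathcal O(1)}\delta^{-2}$.*

*Proof.* We use shallow cuts (Grötschel et al. 1988, Section 3.3). For a unit vector $\nu$, the set $\{|\xi|\le1,\ \nu\cdot\xi\ge-\frac1{4K}\}$ lies in an explicit ellipsoid whose volume, relative to the unit ball, is at most
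$$\Big(\frac{K^2}{K^2-1}\Big)^{(K-1)/2}\,\frac{K+1/4}{K+1}\le e^{-1/(8K)} .$$
Put
$$S(\tau)=\{\theta\in\Theta:G(\theta)\ge V-\tau\},\qquad\tau_j=\frac{2^j\delta}{32K^2},\qquad r_j=\frac{j+1}{4K(j+2)},$$
and let $J$ be minimal with $\tau_J\ge1$. We maintain an ellipsoid $\mathcal E\supset S(\tau_0/4)$, starting with the ball circumscribed about $\Theta$. Assume for now that every estimate made at level $j$ has error at most $\tau_j/8$.

*One step.* Use affine coordinates $\xi$ in which $\mathcal E$ is the unit ball. If the ball of radius $\frac1{4K}$ is not contained in $\Theta$, a face of $\Theta$ gives a shallow cut.

Otherwise, let $H(\xi)=G(\xi)-G(0)$ and $m_j=-\min_{i,\pm}H(\pm r_je_i)$. By concavity, $|H|\le m_j$ on $P_j=\{|\xi|_1\le r_j\}$. This set contains the ball of radius $1/(8K^{3/2})$, and $\mathcal E$ contains a maximizer. Concavity along rays therefore gives
$$V-G(0)\le8K^{3/2}m_j. \tag{8}$$
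For $j=J-1,\dots,0$, estimate all values $H(\pm r_je_i)$, and stop as soon as one estimate is at most $-3\tau_j/2$. Whenever level $j$ is reached, we have $m_{j+1}\le4\tau_j$. If we never stop, then $m_0\le2\tau_0$. In that case we output a level-$0$ estimate of $G(0)$, which is within $\delta$ of $V$ by (8).

If we stop at level $j$, we have a vertex $\xi_0$ of $P_j$ with $H(\xi_0)\le-\tau_j$. The ball of radius $d=(r_{j+1}-r_j)/\sqrt K$ about $\xi_0$ lies in $P_{j+1}$. So $H$ is $16\tau_j/d$-Lipschitz on the concentric ball of radius $d/2$. Let $\bar g$ be the mean of $\nabla H$ over the concentric ball of radius $\sigma=d/128$. For almost every $\xi$ in that ball and every $\xi^*\in S(\tau_0/4)$,
$$\nabla H(\xi)\cdot(\xi^*-\xi_0)\ge H(\xi^*)-H(\xi)-\frac{\tau_j}8\ge-\frac{\tau_j}4+\frac{7\tau_j}8-\frac{\tau_j}8=\frac{\tau_j}2 .$$
As $|\xi^*-\xi_0|\le2$, any $\hat g$ within $\tau_j/8$ of $\bar g$ satisfies $\hat g\cdot(\xi^*-\xi_0)>0$. Hence $\nu=\hat g/|\hat g|$ gives a shallow cut.

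By the divergence theorem, $\bar g=\frac K\sigma\mathbb E[H(\xi_0+\sigma\zeta)\zeta]$ for $\zeta$ uniform on the unit sphere. Averaging $N$ samples, with calls of accuracy $\tau$, estimates $\bar g$ with expected error at most $\frac K\sigma(4\tau_jN^{-1/2}+2\tau)$. Here $K/\sigma=(K(j+2))^{\mathcal O(1)}$.

*Counting.* For $\tau\ge\tau_0/4$, concavity shows that $S(\tau_0/4)$ contains a copy of $S(\tau)$ scaled by $\tau_0/(4\tau)$. Taking $\tau=1$ bounds the total number of steps by $\mathcal O(K^2\log(K/\delta))$.

If a step reaches level $j$, then $P_{j+1}\subset S(40K^{3/2}\tau_j)$ by (8). Consequently
$$\operatorname{vol}\mathcal E\le\big(K^{\mathcal O(1)}2^j\big)^K\operatorname{vol}S(\tau_0/4),$$
and only $\mathcal O(K^2(j+\log K))$ steps remain. So at most $n_j=(K(j+2))^{\mathcal O(1)}$ estimates are ever made at level $j$.

We make each of them with expected error at most $\tau_j/(160\,n_j(j+1)^2)$, and abort if one of these counts is exceeded. By Markov's inequality, all estimates meet their tolerances with probability at least $1-\sum_j\frac1{20(j+1)^2}>0.9$, and then we do not abort. Level $j$ needs $(K(j+2))^{\mathcal O(1)}$ calls of accuracy $\tau_j/(K(j+2))^{\mathcal O(1)}$. Their costs sum to $K^{\mathcal O(1)}\delta^{-2}$. □

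We can now prove the first main result.

**Theorem 5.4.** *If $\Phi$ is regular, then*
$$N_\varepsilon(\delta)=\Theta(\delta^{-2})\qquad\text{as }\delta\to0.$$
*For every $\delta\in(0,1)$ there is a $\delta$-accurate design whose size and running time are at most $\Lambda^{\mathcal O(1)}\delta^{-2}$, where the exponent of $\Lambda$ depends only on $\kappa$. For each Tsallis entropy with $q>1$, this is $\operatorname{poly}(1/\varepsilon)\,\delta^{-2}$.*

*Proof.* Construct the pilot and $\varphi$ in time $C$. By (3), we can apply Lemma 5.3 to $G$, answering its calls by Lemma 5.2. We reserve fresh samples for each call on the list, so the whole design is fixed in advance. Since $K\le C$, the total time is $C\delta^{-2}$. The success probability is at least $0.98\cdot0.9>3/4$.

For the lower bound, take $X=\{0,1\}$ and $c(x,y)=x$. Then $\mathrm{OT}_\varepsilon$ is the mean of a Bernoulli variable, of which a design $\Gamma$ sees at most $|\Gamma|$ samples. Estimating it within $\delta$ requires $\Omega(\delta^{-2})$ samples. □

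## 6 Pair Complexity for Strongly Convex Regularization Functions

If $\Phi'$ is not locally Lipschitz, the second inequality of Lemma 4.3 can fail, and we lose control of the potentials. Strong convexity of $\Phi$ still controls the densities. We exploit this with the variance reduction of Johnson and Zhang (2013).

**Theorem 6.1.** *If $\Phi$ is strongly convex on bounded intervals, then $N_\varepsilon(\delta)=\mathcal O(\delta^{-3})$. The same bound holds for the running time.*

*Proof.* Here $C$ depends only on $\Phi$ and $\varepsilon$, and $e(w)=V-D(w)$. The function $\psi$ is Lipschitz on $I$. By (1) and the first inequality of Lemma 4.3,
$$\mathbb E_Z\|g_w(\cdot,Z)-g_{w'}(\cdot,Z)\|^2=2\|\rho_w-\rho_{w'}\|_{L^2(\mu)}^2\le C\big(e(w)+e(w')\big). \tag{9}$$
Taking $w'=w^\circ$ gives $\|\nabla D(w)\|^2\le Ce(w)$.

*Construction.* Let $e_0\ge1$ be a bound for $e$ on $W$ that depends only on $\Phi$ and $\varepsilon$. Starting from $w^{(0)}=0$, we construct $w^{(j)}\in W$ with $\mathbb Ee(w^{(j)})\le e_02^{-j}$. Suppose that $w^{(0)},\dots,w^{(j)}$ are given. For a constant $b\ge1$ to be chosen, put $N_{ij}=\lceil b\,2^{2j-i+\min(i,j-i)/2}\rceil$. With fresh points and the convention $g_{w^{(-1)}}=0$, define
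$$\hat g_j=\sum_{i=0}^j\frac1{N_{ij}}\sum_{k=1}^{N_{ij}}\big(g_{w^{(i)}}-g_{w^{(i-1)}}\big)(\cdot,Z_{ijk}).$$
This is conditionally unbiased for $\nabla D(w^{(j)})$. By (9),
$$\mathbb E\|\hat g_j-\nabla D(w^{(j)})\|^2\le C\sum_i\frac{2^{-i}}{N_{ij}}\le Cb^{-1}4^{-j}. \tag{10}$$
Now run $T=\lceil b2^j\rceil$ steps of Algorithm 3.3, with a constant step size $\eta\le1$ and with
$$\xi_t=g_{w_t}(\cdot,Z_t)-g_{w^{(j)}}(\cdot,Z_t)+\hat g_j .$$
The conditional mean of $\xi_t$ differs from $\nabla D(w_t)$ by the error estimated in (10). Also,
$$\mathbb E\|\xi_t\|^2\le C\big(\mathbb Ee(w_t)+e_02^{-j}+b^{-1}4^{-j}\big).$$
Let $\bar e=\frac1T\sum_t\mathbb Ee(w_t)$. Summing (2) with $w=w^\circ$ gives
$$\bar e\le\frac C{\eta T}+Cb^{-1/2}2^{-j}+C\eta\big(\bar e+e_02^{-j}\big),$$
with $C$ independent of $j,b,\eta$. Choose $\eta$ with $C\eta\le1/5$. Then choose $b$ so that the first two terms sum to at most $e_02^{-j}/5$. This yields $\bar e\le e_02^{-j-1}$, and we let $w^{(j+1)}$ be the mean of the $w_t$.

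*Cost.* Since $T+\sum_iN_{ij}=\mathcal O(4^j)$, all functions constructed up to stage $j$ can be evaluated at a new point in time $\mathcal O(4^j)$. Stage $j$ stores $w^{(i)}$ and $w^{(i-1)}$ at the points $Z_{ijk}$, and $w_t$ and $w^{(j)}$ at the points $Z_t$. This takes time $\mathcal O(\sum_iN_{ij}4^i+T4^j)=\mathcal O(8^j)$.

*The value.* By the Fenchel–Young equality,
$$D(w)=\int\big(c\rho_w+\Phi(\rho_w)\big)\,d\mu+\langle\nabla D(w),w\rangle .$$
We estimate both terms at $w=w^{(j)}$. The function $\Phi$ is Lipschitz on $\psi(I)$. So by (9), a telescoping sum with sample sizes $N_{ij}$ estimates the integral with mean square error $\mathcal O(4^{-j})$.

For the second term, average $\hat g_j(Z)\cdot w^{(j)}(Z)$ over $2^j$ fresh points. By (10) and $\mathbb E\|\hat g_j\|^2=\mathcal O(2^{-j})$, the mean square error is again $\mathcal O(4^{-j})$. We have thus estimated $V$ with expected error $\mathcal O(2^{-j})$, in time $\mathcal O(8^j)$ and with a fixed design. □

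## 7 Lower Bounds

Both lower bounds hide a parity in the cost matrix. We use the Hellinger distance, $d_H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Its square is subadditive over products, and $d_H$ bounds the total variation distance.

**Lemma 7.1.** *Let $\sigma\in\{\pm1\}^k$ be uniform subject to $\prod_t\sigma_t=\pm1$. For each $t$, observe $m_t$ conditionally independent signs of mean $a\sigma_t$. The resulting laws satisfy*
$$d_H^2(P_+,P_-)\le2\prod_{t=1}^k(2m_ta^2).$$

*Proof.* Let $p_t^\pm$ be the law of the $t$-th group given $\sigma_t=\pm1$. Put $A_t=(p_t^++p_t^-)/2$ and $B_t=(p_t^+-p_t^-)/2$. Then $P_\pm=\prod_tA_t\pm\prod_tB_t$, and so
$$d_H^2(P_+,P_-)\le\sum\frac{(P_+-P_-)^2}{P_++P_-}=2\prod_t\sum\frac{B_t^2}{A_t}.$$
Finally, $\sum B_t^2/A_t\le d_H^2(p_t^+,p_t^-)\le2m_t(1-\sqrt{1-a^2})\le2m_ta^2$. □

### 7.1 Batch Designs

We view a design as a bipartite graph.

**Theorem 7.2.** *Suppose that $\Phi'(0+)>-\infty$ and $\varepsilon(\Phi'(2)-\Phi'(0+))<1$. If the connected components of a $\delta$-accurate design contain $m_k$ and $n_k$ points of the two samples, then $\sum_km_kn_k=\Omega(\delta^{-4})$. In particular,*
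$$N_\varepsilon^{\mathrm{batch}}(\delta)=\Theta(\delta^{-4}).$$

*Proof.* Take $X=Y=\{\pm1\}$ and the rescaled cost $c=R\mathbb 1_{x\ne y}$. Let $\alpha$ have mean $a>0$ and $\beta$ have mean $\pm a$, and call the two values $V_\pm$. Put $V_0=(\Phi(0)+\Phi(2))/2$.

If $\beta=\alpha$, the objective of the diagonal coupling is an even, differentiable function of $a$ that equals $V_0$ at $a=0$. So $V_+\le V_0+o(a)$.

If $\beta$ has mean $-a$, let $2t=R-\Phi'(2)+\Phi'(0+)>0$, and take $u=\Phi'(2)/2+tx$ and $v=\Phi'(2)/2-ty$. On the diagonal, $\Psi(s_w)=2\Phi'(2)-\Phi(2)$. Off the diagonal, $s_w\le\Phi'(0+)$, so $\Psi(s_w)=-\Phi(0)$. The diagonal has $\mu$-mass $(1-a^2)/2$. Hence
$$V_-\ge D(u,v)=V_0+2ta+\mathcal O(a^2).$$

For $a=3\delta/(\varepsilon t)$ and small $\delta$, a $\delta$-accurate estimator therefore separates the two cases. The laws of the observed costs must be at total variation distance at least $1/2$.

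The observed costs do not change when all signs in one component are flipped. After independent uniform flips, the components are independent and follow the laws of Lemma 7.1 with $k=2$. Thus $1/4\le8a^4\sum_km_kn_k$. For a batch design this sum is $|\Gamma|$, and Lemma 3.4 gives the matching upper bound. □

Since $\sum_km_kn_k\le|\Gamma|\max_k\min(m_k,n_k)$, every $\delta$-accurate design of size $\mathcal O(\delta^{-2})$ must connect $\Omega(\delta^{-2})$ points of each sample in a single component.

### 7.2 Sharpness of the Exponent Three

**Theorem 7.3.** *For every $\gamma<3$ there is a $\Phi$, strongly convex on bounded intervals, such that $N_{1/3}(\delta)\ge\delta^{-\gamma}$ for all small $\delta$. Its derivative is locally Lipschitz except at one point.*

*Proof.* For a large odd integer $r$, let $\Phi'(z)=z-1$ on $[0,1]$ and $\Phi'(z)=1+(z-2)^{1/r}$ on $[1,\infty)$. Then $\psi(t)=(1+t)_+$ for $t\le0$ and $\psi(t)=2+(t-1)^r$ for $t\ge0$.

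*The instances.* Fix an even $k\ge4$. For small $\xi>0$ put $\eta=\xi^r$ and $L=\lfloor\xi^{2-r}\rfloor$. Under hypothesis $\pm$, draw independent vectors $\sigma_1,\dots,\sigma_L\in\{\pm1\}^k$, each uniform subject to having product $\pm1$. Let $S_i=\frac1k\sum_t\sigma_{it}$.

Under both hypotheses $S_i$ is symmetric, and $b_\pm:=\mathbb E_\pm(S_i)_+=\frac12\mathbb E_\pm|S_i|$ is positive. Moreover $b_+\ne b_-$. Indeed, their difference is a non-zero multiple of the $k$-th finite difference of $j\mapsto|k-2j|$, which equals $\pm4\binom{k-2}{k/2-1}$.

Let $\alpha$ and $\beta$ be uniform on $[L]\times[k]\times[N]$ and $[L]\times[N]$. For $x=(i,t,\cdot)$ and $y=(j,\cdot)$, set the rescaled cost to $1$ if $i=j$. If $i\ne j$, set it to $0$ with probability $(1+\eta\sigma_{it})/2$ and to $3$ otherwise, independently over the entries.

We choose $N$ last. By the law of large numbers, row and column averages may then be replaced by their expectations given $\sigma$, with $L^1$ error $o(\eta\xi)$. Error terms below are in probability as $\xi\to0$. For $r\ge5$ we have $\eta L^{-1/2}=o(\eta\xi)$.

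*The value from below.* Let $V_0=D(1,0)$. It equals a number common to both hypotheses, up to an error $\mathcal O(\eta L^{-1/2})$. The density $\psi(1-c)$ equals $2,1,0$ where $c=0,1,3$, respectively.

Take $u=1-\xi\mathbb 1_{S_i>0}$ and $v=\xi\mathbb 1_{S_j>0}$, and put $h=u\oplus v-1$. Then $|h|\le\xi$, and $h=0$ where $c=1$. The remainder $B(1-c+h,1-c)$ equals $h^{r+1}/(r+1)$ where $c=0$ and vanishes elsewhere. For $i\ne j$, the conditional mean of $1-\psi(1-c)$ is $-\eta\sigma_{it}$. Therefore
$$V-V_0\ge\eta\xi\Big(b_\pm-\frac1{r+1}+o(1)\Big). \tag{11}$$

*The value from above.* Put $\phi_{ij}=(S_i)_+(S_j)_-/b_\pm$ and
$$\rho=\begin{cases}2-2\eta\phi_{ij}&\text{where }c=0,\\ 1-\eta L\big(\sigma_{it}-(S_i)_+\big)&\text{where }c=1,\\ 0&\text{where }c=3.\end{cases}$$
In row $(i,t)$, the entries with $j\ne i$ create an excess mass $\eta(\sigma_{it}-(S_i)_+)$. In column $j$, they create a deficit $\eta(S_j)_-$. Both statements hold up to $\mathcal O(\eta L^{-1/2})$. The entries with $c=1$ cancel these terms, so both marginals of $\rho$ equal $1$ up to $o(\eta\xi)$ in $L^1$.

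For all $w\in W$, the Fenchel–Young inequality gives
$$f_w\le(1-\rho)(u\oplus v-1)+\big(1-\Psi(1-c)\big)+\big[\Phi(\rho)+\Psi(1-c)-\rho(1-c)\big].$$
The first term integrates to $o(\eta\xi)$, uniformly in $w$, and the second integrates to $V_0$. The bracket vanishes where $c=3$. Where $c=1$, it is $\mathcal O(\eta^2L^2)$ on a set of mass $1/L$, and so contributes $\mathcal O(\eta\xi^2)$. Where $c=0$, it is at most
$$(2\eta\phi_{ij})^{1+1/r}\le2\eta\xi\,\phi_{ij}\,(2/b_\pm)^{1/r}.$$
This case has conditional probability $\frac12+\mathcal O(\eta)$, and the average of the $\phi_{ij}$ tends to $b_\pm$. Therefore
$$V-V_0\le\eta\xi\big(b_\pm(2/b_\pm)^{1/r}+o(1)\big). \tag{12}$$

For $r$ large in terms of $k$, (11) and (12) place the values under the two hypotheses, with probability tending to one, in intervals at distance at least $\eta\xi|b_+-b_-|/2$. Set $\delta=\xi^{r+1}|b_+-b_-|/15$. Since $\mathrm{OT}_{1/3}=V/3$, the observations of a $\delta$-accurate design $\Gamma$ have laws at total variation distance at least $\frac12-o(1)$.

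*The information in a design.* Reveal the labels $(i,t)$ and $j$ of all sample points. Their law is the same under both hypotheses. For large $N$, the sample points are distinct with probability $1-o(1)$. Given the labels and $\sigma$, the observed costs with $i\ne j$ then amount to independent signs of mean $\eta\sigma_{it}$.

Let $m_{it}$ count the pairs in $\Gamma$ whose first point has label $(i,t)$. Each point has only one label, and different points have independent labels. Hence $\mathbb E\prod_tm_{it}\le(|\Gamma|/(kL))^k$. Applying Lemma 7.1 to each $i$ and averaging over the labels gives, for small $\xi$,
$$\frac15\le2L\Big(\frac{2\eta^2|\Gamma|}{kL}\Big)^k .$$
Thus
$$|\Gamma|=\Omega\big(\eta^{-2}L^{1-1/k}\big)=\Omega\Big(\delta^{-\frac{2r+(r-2)(1-1/k)}{r+1}}\Big).$$
The exponent exceeds $\gamma$ if first $k$ and then $r$ is chosen large enough. □

**Remark 7.4.** The lower bounds concern estimators that see only costs, on pairs fixed in advance. We do not determine whether adaptive choices improve on the exponent $3$, nor the worst exponent without strong convexity. The constants in the upper bounds are large and have not been optimized.

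## References

Agarwal, A., D. Foster, D. Hsu, S. Kakade, and A. Rakhlin (2013). "Stochastic convex optimization with bandit feedback". In: *SIAM J. Optim.* 23.1.

Altschuler, J., F. Bach, A. Rudi, and J. Niles-Weed (2019). "Massively scalable Sinkhorn distances via the Nyström method". In: *NeurIPS* 32.

Ambrosio, V., B. Bergh, T. Freidling, and L. Streck (n.d.). "Sample Complexity for Regularized Optimal Transport". University of Cambridge.

Asi, H., Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford (2021). "Stochastic bias-reduced gradient methods". In: *NeurIPS* 34.

Bayraktar, E., S. Eckstein, and X. Zhang (2022). "Stability and sample complexity of divergence regularized optimal transport". arXiv:2212.00367.

Blondel, M., V. Seguy, and A. Rolet (2018). "Smooth and sparse optimal transport". In: *AISTATS*.

Cuturi, M. (2013). "Sinkhorn distances: lightspeed computation of optimal transport". In: *NeurIPS* 26.

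Di Marino, S. and A. Gerolin (2020). "Optimal transport losses and Sinkhorn algorithm with general convex regularization". Preprint.

Fatras, K., Y. Zine, R. Flamary, R. Gribonval, and N. Courty (2020). "Learning with minibatch Wasserstein: asymptotic and gradient properties". In: *AISTATS*.

Flaxman, A., A. Kalai, and H. B. McMahan (2005). "Online convex optimization in the bandit setting: gradient descent without a gradient". In: *SODA*.

Genevay, A., L. Chizat, F. Bach, M. Cuturi, and G. Peyré (2019). "Sample complexity of Sinkhorn divergences". In: *AISTATS*.

Genevay, A., M. Cuturi, G. Peyré, and F. Bach (2016). "Stochastic optimization for large-scale optimal transport". In: *NeurIPS* 29.

Giles, M. (2008). "Multilevel Monte Carlo path simulation". In: *Oper. Res.* 56.3.

González-Sanz, A., S. Eckstein, and M. Nutz (2025). "Sparse regularized optimal transport without curse of dimensionality". arXiv:2505.04721.

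González-Sanz, A., M. Nutz, and A. Stromme (2026). "Finite-sample bounds for regularized optimal transport". arXiv:2606.25947.

Grötschel, M., L. Lovász, and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Johnson, R. and T. Zhang (2013). "Accelerating stochastic gradient descent using predictive variance reduction". In: *NeurIPS* 26.

Li, M., J. Yu, T. Li, and C. Meng (2023). "Importance sparsification for Sinkhorn algorithm". In: *J. Mach. Learn. Res.* 24.

Mensch, A. and G. Peyré (2020). "Online Sinkhorn: optimal transport distances from sample streams". In: *NeurIPS* 33.

Muzellec, B., R. Nock, G. Patrini, and F. Nielsen (2017). "Tsallis regularized optimal transport and ecological inference". In: *AAAI* 31.

Nemirovski, A. and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Wang, F., C. Poon, and T. Shardlow (2023). "Compressed online Sinkhorn". arXiv:2310.05019.
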